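\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}

\title{\LARGE \bf A Sampling Threshold for Deterministic\\
Time-Varying Optimization in Closed Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online optimizer often influences the cost that it minimizes. When the gain of this loop exceeds one, the measured gradient may point in any direction relative to the equilibrium. A derivative estimator must then separate the motion of the environment from the response to the optimizer's own decisions.

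We determine the cost of doing so for deterministic algorithms that take one measurement per sample. The loop is unknown, $n$-dimensional and well conditioned. Its Jacobian changes by at most $\varepsilon$ per sample, its equilibrium has $k$-th differences of size at most $D$, and the noise is at most $N$. When $n\varepsilon$ is below a constant, we find the minimax asymptotic tracking error up to factors that depend only on $k$ and the conditioning. This result covers affine loops, and smooth nonlinear loops when $N+D$ is small in terms of $n$ and the curvature. If $N=0$ and $\log(1/\varepsilon)\le n^{1/(2k+1)}$, the error is of order $n^{k/(2k+1)}D$. When $n\varepsilon$ exceeds a larger constant, the error is of order $N+De^{\Theta(n)}$. The sampling rate needed to avoid an exponential error is therefore proportional to the dimension times the speed of the Jacobian.
\end{abstract}

\section{Introduction}
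Prices change demand, set-points change power flows, and deployed predictors change their own data. In each case an optimizer follows a moving cost whose parameters also react to its decisions. Its target is a moving equilibrium: a decision that is optimal for the parameters it induces.

Without this reaction, tracking is well understood. Prediction-correction methods~\cite{simonetto} reach any order of accuracy by extrapolating past solutions~\cite{kamijima}, and the lower bound of~\cite{madden} for first-order methods is attained up to a constant. None of these bounds depends on the dimension. Marchi, Bunton, Silvestre and Tabuada~\cite{marchi} showed that a stable static algorithm becomes a tracking algorithm when it is cascaded with a dirty-derivative estimator of the parameter. They pointed out that noise and discretization limit the usable gain, and they left open the case of a parameter that depends on the decision.

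Most results on that closed loop assume enough structure to supply a direction of progress. Retraining and its online variants use a loop gain below one~\cite{perdomo,wood}. Related static results use contraction~\cite{simpson}, a bounded violation of monotonicity~\cite{alacaoglu}, a known polytope of nonsingular Jacobians~\cite{blanchini}, or a nondegenerate gradient field~\cite{su}. For general loops above gain one there are hardness results~\cite{anagnostides,mahrous} and guarantees for mixtures of decisions~\cite{farina}. A second line of work learns the missing direction online, by Broyden updates~\cite{piepmeier}, sensitivity estimation~\cite{picallo} or zeroth-order probing~\cite{he}. To our knowledge, the best tracking error that such methods can achieve was not known.

The conflict between probing and regulation goes back to dual control~\cite{feldbaum}. The closest limitations that we know concern the identification of slowly varying systems~\cite{zames}, the exponential sample complexity of worst-case identification~\cite{dahleh}, the uncertainty that feedback can tolerate~\cite{xie}, and the exponential start-up cost of controlling an unknown fixed system~\cite{chen}. The limits proved here hold in steady state. They already appear for well-conditioned affine loops, each frozen copy of which can be solved with $n+1$ exact measurements.

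Our results concern deterministic algorithms and worst-case asymptotic errors. 1) We construct a tracker that estimates the Jacobian from $k$-th order differences and repairs the estimate on demand. 2) We prove that it is minimax optimal up to constants when the dimension times the Jacobian drift per sample is small. This holds at every noise level for affine loops, and for small noise and equilibrium drift for smooth nonlinear loops. 3) We prove that once this product exceeds an absolute constant, every algorithm amplifies the equilibrium drift by a factor exponential in the dimension, as exhaustive search does.

\section{Problem Statement}\label{sec:problem}
Let $f(x,\theta)$ be a known cost, strongly convex in $x\in\R^n$. At sample $t=0,1,\dots$ the environment responds to a decision $x$ with the parameter $\theta=h_t(x)$, where $h_t$ is unknown. A decision is optimal for the parameter it induces exactly when it is a zero of
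\[
F_t(x)=\nabla_xf(x,\theta)\big|_{\theta=h_t(x)}.
\]
After applying $x_t$ and measuring the parameter, we obtain
\begin{equation}\label{eq:measurement}
y_t=F_t(x_t)+w_t,
\end{equation}
where $w_t$ is noise. For $f=\frac12\norm{x-\theta}^2$, the cost simulated in~\cite{marchi}, we have $F_t(x)=x-h_t(x)$. Every map $F_t$ arises in this way, and measuring $y_t$ is then the same as measuring $\theta$.

We use the Euclidean norm and its induced norm. We write $\norm{\cdot}_F$ for the Frobenius norm, $P_V$ for the orthogonal projection onto $V$, and $\Delta$ for the forward difference in $t$. Fix an integer $k\ge1$ and numbers $\kappa\ge2$, $\varepsilon,D>0$ and $N,M\ge0$.

\begin{assumption}\label{ass:main}
There are points $x_t^*$ and matrices $J_t$ such that, for all $t$ and $x$,
\begin{gather}
\kappa^{-1}\norm{x-x_t^*}\le\norm{F_t(x)}\le\kappa\norm{x-x_t^*},\label{eq:conditioning}\\
\norm{F_t(x)-J_t(x-x_t^*)}\le M\norm{x-x_t^*}^2,\label{eq:curvature}\\
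\norm{J_{t+1}-J_t}\le\varepsilon,\quad
\norm{\Delta^kx_t^*}\le D,\quad
\norm{w_t}\le N.\label{eq:drift}
\end{gather}
\end{assumption}

An \emph{instance} is a sequence $(F_t,w_t)$ satisfying this assumption. It is \emph{affine} if \eqref{eq:curvature} holds with $M=0$. The singular values of $J_t$ lie in $[1/\kappa,\kappa]$, but we assume no symmetry, monotonicity or small gain. The initial position of $x_t^*$ is arbitrary.

An \emph{algorithm} is any deterministic rule that computes $x_t$ from $y_0,\dots,y_{t-1}$ and the constants above. The minimax tracking error is
\[
\E=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \limsup_{t\to\infty}\norm{x_t-x_t^*}.
\]
Every decision counts in this error, including those made only to probe the loop.

Let $\delta=N+D$. In open loop, with $F_t(x)=x-x_t^*$, extrapolating the last $k$ values of $x_t-y_t$ gives an error of at most $2^k\delta$. The corresponding quantity in closed loop will be, for $\varepsilon\le1/2$,
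\begin{equation}\label{eq:rate}
E_*=\delta\sqrt{1+\frac{n}{r_*+\ell}},
\end{equation}
where
\[
r_*=\Big(\frac{n\delta^2}{D^2}\Big)^{\frac1{2k+1}},\qquad \ell=\log\frac1\varepsilon.
\]
We will use the relations
\begin{equation}\label{eq:balance}
Dr_*^k=\delta\sqrt{n/r_*},\qquad r_*\ge n^{1/(2k+1)}\ge1.
\end{equation}
The letters $c,C,C_1,C_2$ denote positive constants that depend only on $k$ and $\kappa$. Constants with a subscript $n$ may also depend on $n$.

\section{Online Optimization}\label{sec:tracker}
We first reduce tracking to a sequence of nearly static problems. The reduction combines the restarts of~\cite{madden} with the extrapolation of~\cite{kamijima}. Let $\Gamma\ge1$ be the constant of Lemma~\ref{lem:interpolation} in the appendix, and set
\[
\gamma=\frac{1}{2^{k+1}\Gamma},\qquad
\zeta=\frac{\gamma}{50\kappa^3},\qquad
K=\Big\lceil\frac{2\kappa}{\zeta}\Big\rceil.
\]
Suppose that a static solver needs at most $T$ measurements. We divide time into \emph{epochs} of $L=K(k+2)T$ samples, and each epoch into \emph{frames} of $k+2$ samples. The solver uses the last sample of each of the first $T$ frames. The first $k+1$ samples of every frame are reserved for the estimator of Section~\ref{sec:estimator}. We also choose a final radius
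\begin{equation}\label{eq:floor}
R_*\ge\frac{4\kappa}{\zeta}\big(N+\Gamma DL^k\big)
\end{equation}
and a number $j_0\ge k$ of warm-up epochs.

The tracker starts by applying $x_t=0$ for $k$ samples, at which $\norm{x_t^*}\le\kappa(\norm{y_t}+N)$. Summing the bound on $\Delta^kx_t^*$ then gives a known bound on $\norm{x_t^*}$ over the next $j_0L$ samples. Let $R_0$ be the larger of $R_*$ and $1/\gamma$ times this bound. If $a$ is the largest of the first $k$ values of $\norm{x_t^*}$, then
\begin{equation}\label{eq:initial}
R_0\le R_*+C(j_0L)^k(a+\delta).
\end{equation}
We relabel time so that epoch $j$ starts at $t=jL$ and the warm-up consists of epochs $-j_0,\dots,-1$.

In epoch $j$ the decisions have the form
\[
x_t=p_j(t)+R_je_t,\qquad \norm{e_t}\le3\kappa^2,
\]
with $e_t=0$ at unused samples. The epoch produces an estimate $z_j$ of $x^*_{jL}$. During the warm-up, $p_j=0$, $z_j=0$, $R_j=R_0$ and the solver is idle. For $j\ge0$:
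\begin{itemize}
\item $R_j=\max\{R_*,2^{-j}R_0\}$;
\item $p_j$ is the polynomial of degree less than $k$ with $p_j(iL)=z_i$ for $j-k\le i<j$;
\item $z_j=p_j(jL)+R_j\widehat e$, where $\widehat e$ is the solver's output.
\end{itemize}
In these coordinates the equilibrium is $\xi_t=(x_t^*-p_j(t))/R_j$. We call epoch $j$ \emph{successful} if $\norm{z_j-x_{jL}^*}\le\gamma R_j$. For $j\ge0$ this means $\norm{\widehat e-\xi_{jL}}\le\gamma$. The warm-up epochs are successful by the choice of $R_0$.

\begin{lemma}\label{lem:tracker}
Let $j\ge0$ and suppose that all earlier epochs are successful. Then $\norm{\xi_t}\le1$ from the start of the warm-up to the end of epoch $j$. At the solver's samples in epoch $j$,
\begin{equation}\label{eq:frozen}
\norm{\xi_t-\xi_{jL}}+\frac{N}{R_j}\le\frac{\zeta}{2\kappa}.
\end{equation}
If all epochs are successful, the tracking error is at most $4\kappa^2R_j$ in epoch $j$, and hence eventually at most $4\kappa^2R_*$.
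\end{lemma}
\begin{proof}
The $k$ estimates that define $p_j$ have errors at most $2^k\gamma R_j=R_j/(2\Gamma)$. Lemma~\ref{lem:interpolation} gives, throughout epoch $j$,
\begin{align*}
\norm{\xi_t}&\le\frac12+\frac{\Gamma DL^k}{R_j}\le1,\\
\norm{\xi_t-\xi_{jL}}&\le\frac{t-jL}{2L}+\frac{\Gamma DL^k}{R_j}.
\end{align*}
The same argument applies to epochs $0,\dots,j-1$, and $\norm{\xi_t}\le\gamma$ during the warm-up. At the solver's samples $t-jL\le L/K$, so \eqref{eq:frozen} follows from \eqref{eq:floor} and the choice of $K$. Finally, $x_t-x_t^*=R_j(e_t-\xi_t)$.
\end{proof}

The error thus depends on how many measurements the solver needs. The next lemma bounds this number by the squared Frobenius error of a prior Jacobian estimate. It is a noisy form of the classical potential argument for Broyden's method~\cite{bdm}; see~\cite{jiang} for a related use of online learning.

\begin{lemma}\label{lem:solver}
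Let $J$ have singular values in $[1/\kappa,\kappa]$, and let $\norm{\xi}\le1$. Suppose that each query $e$ with $\norm e\le3\kappa^2$ returns $J(e-\xi)$ with an error of at most $\zeta$. Suppose also that we know a matrix $B$ such that, for some $J'$,
\[
\norm{J'-J}\le\zeta,\qquad\norm{B-J'}_F^2\le r.
\]
Then at most $2+r/\zeta^2$ queries produce a point $\widehat e$ with $\norm{\widehat e-\xi}\le\gamma$.
\end{lemma}
\begin{proof}
Query $0$ and call the answer $y^0$, so that $\norm{y^0}\le3\kappa/2$. Then repeat the following step. If some unit vector $e$ satisfies $\norm{Be}\le1/(2\kappa)$, query it. Otherwise query $e=-B^{-1}y^0$, whose norm is at most $3\kappa^2$. From the answer $y$, form
\[
g=y-y^0-Be=(J'-B)e+\omega.
\]
Here $\norm\omega\le2\zeta+3\kappa^2\zeta\le\zeta'$, where $\zeta'=4\kappa^2\zeta$. If $\norm g\le3\zeta'$, stop and return $e$. Otherwise $e\ne0$, and we replace $B$ by $B^+=B+ge^\top/\norm e^2$.

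A query of the first kind has $\norm g\ge1/(2\kappa)-2\zeta>3\zeta'$. The procedure can therefore stop only at a query of the second kind. There $g=y$, so
\[
\norm{e-\xi}\le\kappa(3\zeta'+\zeta)\le13\kappa^3\zeta\le\gamma.
\]
An update leaves $B$ unchanged on $e^\perp$ and gives $(B^+-J')e=\omega$. Before the update, $\norm{(B-J')e}>2\zeta'$. Hence
\[
\norm{B-J'}_F^2-\norm{B^+-J'}_F^2\ge\frac{3\zeta'^2}{\norm e^2}\ge\zeta^2,
\]
and there are at most $r/\zeta^2$ updates.
\end{proof}

\section{Derivative Estimation}\label{sec:estimator}
We now construct the prior estimate $B$. A probe has size $R_j$, and the unknown offset $x_t^*-p_j(t)$ can be just as large. A $k$-th difference removes the offset up to an error of order $\delta$ and leaves the response to the probe.

To probe a unit direction $d$ in the frame that starts at time $u$, set $e_u=\dots=e_{u+k-1}=0$ and $e_{u+k}=d$, and compute
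\[
g_d=\Delta^ky_u/R_j.
\]
Fix a block size $q\in\{1,\dots,n\}$ and split the coordinates into $\lceil n/q\rceil$ blocks of size at most $q$. In each block choose a $\frac12$-net of the unit sphere with at most $5^q$ points. A \emph{pass} probes all these directions, one per frame and block after block. It takes at most $(k+2)n5^q$ samples. Passes are repeated without pause from the start of the warm-up. We let $j_0\ge k$ be the smallest integer for which the warm-up contains a pass.

The estimate $B_t$ uses the last pass completed before time $t$. On each block it is a linear map that minimizes the largest value of $\norm{B_td-g_d}$ over the net.

\begin{lemma}\label{lem:estimator}
Consider an affine instance and a time $t\ge0$. Suppose that $\norm{\xi_u}\le1$ from the start of the warm-up to time $t$. Let $\eta=\delta/R_*+\varepsilon5^q$. Then $B_t=J_t+X+Z$, where
\begin{gather*}
\norm X\le C_1\varepsilon n5^q,\\
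\norm Z_F\le C_1\eta\sqrt n,\qquad
\norm Z\le C_1\eta\sqrt{n/q}.
\end{gather*}
\end{lemma}
\begin{proof}
During a probe the tracking error is at most $2R_j$. Since $p_j$ has degree less than $k$,
\[
\Delta^k(x_u-x_u^*)=R_jd-\Delta^kx_u^*.
\]
Replacing each Jacobian in the probe by $J_u$, we obtain
\[
\norm{g_d-J_ud}\le\frac{\kappa D+2^kN}{R_j}+2^{k+1}k\varepsilon.
\]
Let $\Pi_i$ be the projection onto block $i$, and let $t_i$ be the time at which the pass starts that block. A block takes at most $(k+2)5^q$ samples, so $\norm{g_d-J_{t_i}d}\le C\eta$ on its net. By minimality, $\norm{(B_t-J_{t_i})d}\le2C\eta$ there. The norm of a linear map is at most twice its maximum on a $\frac12$-net. Thus $Z_i=(B_t-J_{t_i})\Pi_i$ has norm at most $4C\eta$. For $Z=\sum_iZ_i$, the stated bounds follow from
\[
\norm Z^2\le\sum_i\norm{Z_i}^2,\qquad
\norm Z_F^2\le n\max_i\norm{Z_i}^2.
\]
It remains to bound $X=\sum_i(J_{t_i}-J_t)\Pi_i$. Summation by parts gives
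\[
X=-\sum_{u=t_1}^{t-1}(J_{u+1}-J_u)\sum_{i:\,t_i\le u}\Pi_i.
\]
Each inner sum is an orthogonal projection. Therefore $\norm X\le\varepsilon(t-t_1)\le2(k+2)\varepsilon n5^q$.
\end{proof}

\begin{remark}
For $q=1$, making $Z$ small in operator norm by this lemma would take probes of size $\sqrt n\,\delta$. We use smaller probes. They leave the estimate wrong in up to about $n\eta^2$ directions, which Lemma~\ref{lem:solver} corrects when they are needed.
\end{remark}

\section{Framework for Closed-Loop Optimization}
We now connect the tracker, the solver and the estimator.

\begin{theorem}\label{thm:upper}
There are constants $c,C,c_n>0$ for which the following bounds hold under Assumption~\ref{ass:main}.
\begin{enumerate}
\item If $n\varepsilon\le c$ and $M\delta\le c_n$, then $\E\le CE_*$.
\item For all $\varepsilon$ and $M$, we have $\E\le C(N+De^{Cn})$.
\end{enumerate}
\end{theorem}
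\begin{proof}
We begin with part 2. Let the solver query a $\zeta$-net of the unit ball, with $T\le(3/\zeta)^n$ points, and return the query with the smallest $\norm{y_t}$. If the earlier epochs are successful, \eqref{eq:conditioning} and \eqref{eq:frozen} give
\[
\frac{\norm{e_t-\xi_{jL}}}{\kappa}-\frac\zeta2
\le\frac{\norm{y_t}}{R_j}
\le\kappa\norm{e_t-\xi_{jL}}+\frac\zeta2.
\]
Hence $\norm{\widehat e-\xi_{jL}}\le\kappa(\kappa+1)\zeta\le\gamma$. By induction all epochs are successful. Lemma~\ref{lem:tracker}, with equality in \eqref{eq:floor}, proves part 2.

For part 1, suppose first that $M=0$. In epoch $j$ we run the solver of Lemma~\ref{lem:solver} from $B=B_{jL}$. We take $T=2+\lceil r/\zeta^2\rceil$, where $1\le r\le n$ is chosen below, so $L\le Cr\le Cn$. Assume that the earlier epochs are successful. By \eqref{eq:frozen}, the solver's measurements satisfy
\[
\Big\lVert\frac{y_t}{R_j}-J_{jL}(e_t-\xi_{jL})\Big\rVert
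\le4\kappa^2\varepsilon L+\frac\zeta2\le\zeta
\]
when $c$ is small. Epoch $j$ is therefore successful provided that $B_{jL}$ satisfies the hypothesis of Lemma~\ref{lem:solver}. We verify this for two designs, choosing first $C_2$ large and then $c$ small.

\emph{First design.} Take $q=1$, $r=\min\{n,\lceil r_*\rceil\}$ and
\[
R_*=C_2\big(\delta\sqrt{n/r}+Dr^k\big).
\]
Then \eqref{eq:floor} holds. Lemma~\ref{lem:estimator} gives $\norm X\le5C_1c\le\zeta$ and
\[
\norm Z_F\le C_1\big(\sqrt r/C_2+5\varepsilon\sqrt n\big)\le\sqrt r.
\]
The hypothesis holds with $J'=J_{jL}+X$. By Lemma~\ref{lem:tracker} and \eqref{eq:balance},
\begin{equation}\label{eq:first}
\E\le C\delta\sqrt{1+n/r_*}.
\end{equation}

\emph{Second design.} Suppose that $\ell\ge4\log n$. Take $r=1$, $q=\min\{n,\lfloor\ell/7\rfloor\}$ and $R_*=C_2\delta\sqrt{n/q}$. Here $q\ge1$ if $c\le e^{-7}$, and \eqref{eq:floor} again holds. Both $n$ and $5^q$ are at most $\varepsilon^{-1/4}$, so
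\[
\norm X+\norm Z\le2C_1\sqrt\varepsilon+C_1/C_2\le\zeta.
\]
The hypothesis holds with $J'=B_{jL}$, and
\begin{equation}\label{eq:second}
\E\le C\delta\sqrt{1+n/\ell}.
\end{equation}

If $\ell\ge4\log n$, the smaller of \eqref{eq:first} and \eqref{eq:second} is at most $CE_*$. Otherwise $\ell\le4(2k+1)r_*$ by \eqref{eq:balance}, and \eqref{eq:first} suffices.

Now let $M>0$. Run the algorithm of part 2 until the start of the first epoch $j\ge0$ with $R_j=R_*$. Its predictor $p$ satisfies $\norm{p(t)-x_t^*}\le C_n\delta$ at the next $k$ samples. From then on, run the affine algorithm for noise level $N+\delta$ in the coordinates $x-p(t)$. This change of coordinates preserves $k$-th differences.

In both designs, $j_0L$ and $R_*/\delta$ are bounded in terms of $n,k,\kappa$. By \eqref{eq:initial} and Lemma~\ref{lem:tracker}, the error on any affine instance with these initial values is at most $C_n'\delta$ at all times. Set $c_n=(C_n')^{-2}$. Suppose that the remainder in \eqref{eq:curvature} has been at most $\delta$ at all decisions since the switch. The measurements are then those of such an affine instance. The next error is thus at most $C_n'\delta$, and the next remainder is at most $M(C_n'\delta)^2\le\delta$. By induction the affine guarantee applies. Increasing $N$ to $N+\delta$ at most doubles $E_*$.
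\end{proof}

\section{Fundamental Limits}
We next show that the first bound is optimal, and that a condition on $n\varepsilon$ is necessary for it.

\begin{theorem}\label{thm:lower}
There are a constant $c>0$ depending only on $k$ and an absolute constant $C_0$ for which the following bounds hold, even when the instances are required to be affine.
\begin{enumerate}
\item If $\varepsilon\le1/2$, then $\E\ge cE_*$.
\item If $n\varepsilon\ge C_0$, then $\E\ge c(N+De^{cn})$.
\end{enumerate}
\end{theorem}

Both parts define an isometry only as the queries arrive, as in lower bounds for static linear equations~\cite{nemirovsky}. Here the algorithm has had unlimited time to learn the loop, and the answers must come from a slowly moving matrix.

\begin{proof}
Fix an algorithm and a number $E$ strictly larger than its worst-case asymptotic error on affine instances. We bound $E$ from below.

\emph{Step 1: removing the transient.} Call a finite or infinite sequence $(J_t,x_t^*,w_t)$ \emph{admissible} if it satisfies Assumption~\ref{ass:main} with $M=0$ and $\det J_t>0$. There is a finite admissible history such that, in every admissible continuation, all later errors are at most $E$. Otherwise we could extend histories repeatedly and obtain an instance whose error exceeds $E$ infinitely often.

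Every extension of this history has the same property. We may thus assume that it ends with $J_t=I$ and with $k$ samples at which $x_t^*=0$. Indeed, the allowed matrices form a path-connected set, by polar decomposition. For the equilibrium, let $\bar p$ be the polynomial of degree less than $k$ through its last $k$ values. Continue it by $\chi((t-t_0)/\Lambda)\bar p(t)$, where $t_0$ is the end of the history and $\chi$ is smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The $k$-th derivative of this function is $O(1/\Lambda)$, so it is admissible for large $\Lambda$.

Relabel the next sample as $t=0$. For a unit vector $v$, both choices $x_0^*=\pm Dv$ are admissible, so $E\ge D$. Separately, the two constant instances with $J_t=I$ and $x_t^*=w_t=\pm Nv$ produce the same measurements, so $E\ge N$. Thus
\begin{equation}\label{eq:baseline}
E\ge\delta/2.
\end{equation}

We will use two more facts. Given $m\ge1$, define
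\[
\rho_t=0\ \ (t<m),\qquad
\rho_{m+i-1}=\frac D2\binom{i+k-1}{k}\ \ (i\ge1).
\]
Then $|\Delta^k\rho_t|\le D/2$ and $\rho_{m+i-1}\ge Di^k/(2\,k!)$. Also, let $n\ge2$, let $\dim V\le r$, and let $v$ be uniform on the unit sphere. Concentration on the sphere~\cite{ledoux} gives, for $u>0$,
\begin{equation}\label{eq:concentration}
\Pr\big(\norm{P_Vv}>\sqrt{r/n}+u\big)\le e^{-nu^2/4}.
\end{equation}
By rotation invariance, the same holds for a fixed unit vector and a uniformly random $r$-dimensional subspace.

\emph{Step 2: hiding a subspace.} Let $\varepsilon\le1/2$ and $m=\lceil\pi/\varepsilon\rceil$, so that $\log(2m)\le4\ell$. Let $3\le r\le n$ be an integer. Answer $y_t=x_t$ for $0\le t<m$. These answers come from an admissible continuation with $x_t^*=0$, so $\norm{x_t}\le E$. By \eqref{eq:concentration} and a union bound, some $r$-dimensional subspace $U$ satisfies
\[
\norm{P_Ux_t}\le E\,\frac{\sqrt r+4\sqrt\ell}{\sqrt n},\qquad0\le t<m.
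\]
Put $\delta_0=\max\{N,2^{-k-1}D\}$, and suppose that
\begin{equation}\label{eq:hidden}
2E\,\frac{\sqrt r+4\sqrt\ell}{\sqrt n}\le\delta_0.
\end{equation}

Fix a unit vector $b\in U$. For the next $r-2$ samples, answer
\[
y_t=(I-P_U)x_t+AP_Ux_t-\rho_tb.
\]
Here $A$ is a linear isometry from the span of $P_Ux_m,\dots,P_Ux_t$ into $U\cap b^\perp$, extended whenever this span grows. Its final domain has dimension at most $r-2$. Choose a unit vector $v\in U$ orthogonal to that domain. There is a matrix $Q\in\SO(n)$ that extends $A$, maps $v$ to $b$, and is the identity on $U^\perp$; the remaining dimension in $U$ lets us choose the sign of the determinant.

Write $Q=e^\Omega$, where $\Omega$ is skew-symmetric, vanishes on $U^\perp$, and has norm at most $\pi$. The matrices
\[
J_t=\exp\big(\Omega\min\{t+1,m\}/m\big)
\]
are orthogonal and change by at most $\varepsilon$ per sample. Set $a_t=x_t-J_tx_t$ for $0\le t<m$, and $a_t=0$ otherwise. For $0\le t<m$ we have $\norm{a_t}\le2\norm{P_Ux_t}\le\delta_0$.

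If $\delta_0=N$, take $x_t^*=\rho_tv$ and $w_t=a_t$. Otherwise take $x_t^*=\rho_tv-J_t^{-1}a_t$ and $w_t=0$, in which case
\[
\norm{\Delta^kx_t^*}\le D/2+2^k\delta_0=D.
\]
Either choice is admissible and reproduces every answer. The algorithm therefore makes the same decisions on it. The last decision is orthogonal to $v$, so $E\ge D(r-2)^k/(2\,k!)$.

Whether or not \eqref{eq:hidden} holds, we have shown that
\begin{equation}\label{eq:tradeoff}
E\ge c\min\Big\{\delta\sqrt{\frac n{r+\ell}},\ Dr^k\Big\}.
\end{equation}
If $n<3$ or $r_*\ge n$, part 1 follows from \eqref{eq:baseline}. Otherwise take $r=\max\{3,\lceil r_*\rceil\}$, so that $r_*\le r\le\min\{3r_*,n\}$. Then \eqref{eq:balance}, \eqref{eq:baseline} and \eqref{eq:tradeoff} give $E\ge cE_*$.

\emph{Step 3: hiding the equilibrium for an exponential time.} Return to the history of Step 1. Let $\beta\le1/2$ be the absolute constant of Lemma~\ref{lem:path} in the appendix, and set $C_0=64/\beta^2$. If $n<16/\beta^2$, part 2 follows from \eqref{eq:baseline}. Otherwise, $m=\lceil4/\varepsilon\rceil$ satisfies
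\[
2m\le\beta^2n/4\le n-2.
\]
Let $W=\lceil e^{\beta^2n/16}\rceil-1$. Divide time into windows $0,\dots,W$ of $m$ samples each. Let $S_j$ be the span of the decisions in window $j$, and let $V_j=S_{j-1}+S_j$ for $j\ge1$.

In window $0$, answer $y_t=x_t$. Then choose a unit vector $b\perp S_0$, and let $A_0$ be the identity on $S_0$. In window $j\ge1$, answer
\begin{equation}\label{eq:answers}
y_t=A_jx_t-\rho_tb,
\end{equation}
where $A_j:V_j\to b^\perp$ is a linear isometry. It starts as the restriction of $A_{j-1}$ to $S_{j-1}$ and is extended as the decisions arrive. This is possible because $\dim V_j\le2m$. The map $A_j$ need not agree with answers given before window $j-1$.

After the last window, \eqref{eq:concentration} with $u=\beta/2$ and a union bound provide a unit vector $v$ such that
\[
\norm{P_{V_j}v}\le\beta,\qquad1\le j\le W.
\]
We claim that all the answers come from an admissible continuation with $x_t^*=\rho_tv$ and $w_t=0$.

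Let $v_j$ be the unit vector in the direction of $v-P_{V_j}v$. Since $\dim V_j\le n-2$, some $O_j\in\SO(n)$ extends $A_j$ and maps $v_j$ to $b$. Define $G_0=I$ and
\[
G_j=O_j+\frac{(b-O_jv)v_j^\top}{v_j^\top v},\qquad1\le j\le W.
\]
For $j\ge1$, the matrix $G_j$ agrees with $A_j$ on $V_j$ and maps $v$ to $b$. Moreover,
\[
\norm{G_j-O_j}=\frac{\norm{v_j-v}}{v_j^\top v}
\le\frac{\sqrt2\,\beta}{\sqrt{1-\beta^2}}\le2\beta.
\]
The matrices $G_0$ and $G_1$ agree on $S_0$. For $1\le j<W$, the matrices $G_j$ and $G_{j+1}$ agree on $S_j+\R v$.

During window $j<W$, let $J_t$ move from $G_j$ to $G_{j+1}$ in $m$ equal parameter steps along the path of Lemma~\ref{lem:path}, which preserves this common restriction. In window $W$, keep $J_t=G_W$. These matrices are admissible, since each step has size at most $4/m\le\varepsilon$. In window $0$ they give $J_tx_t=x_t$. In window $j\ge1$ they give $J_tx_t=A_jx_t$ and $J_tv=b$, which reproduces \eqref{eq:answers}. This proves the claim.

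The last decision lies in $V_W$, and the distance from $v$ to $V_W$ is at least $1/2$. Hence
\[
E\ge\frac{D(mW)^k}{4\,k!},\qquad W\ge\tfrac12e^{\beta^2n/16}.
\]
Together with \eqref{eq:baseline}, this proves part 2.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give our main result. With $\asymp$ denoting equality up to factors that depend only on $k$ and $\kappa$,
\[
\E\asymp
\begin{cases}
\delta\sqrt{1+\dfrac{n}{r_*+\ell}}, & n\varepsilon\le c,\ M\delta\le c_n,\\[2ex]
N+De^{\Theta(n)}, & n\varepsilon\ge C_0.
\end{cases}
\]

\begin{remark}
The Jacobians chosen in Steps 2 and 3 have norm at most $2$, and the whole proof can be run with $\kappa=2$. For $f=\frac12\norm{x-\theta}^2$, multiplying these $F_t$ by $a>0$ gives a response $h_t$ with Lipschitz constant at most $1+2a$. Up to this change of output units, both limits therefore appear at every loop gain above one.
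\end{remark}

\section{Examples}
\subsection{A Dirty Derivative in Closed Loop}
Take $f=\frac12\norm{x-\theta}^2$ and $\theta=(I-J)x$. With an exact derivative, the corrected Newton flow in~\cite{marchi} is $\dot x=-(x-\theta)+\dot\theta$. It reduces to $J\dot x=-Jx$ and converges for every invertible $J$.

Now replace $\dot\theta$ by the output of the filter $\sigma s/(s+\sigma)$. Each eigenvalue $\lambda$ of $J$ gives the characteristic equation
\[
s^2+\lambda(1+\sigma)s+\lambda\sigma=0.
\]
If $\operatorname{Re}\lambda<0$, the sum of the roots has positive real part, and the interconnection is unstable for every $\sigma>0$. Theorem~\ref{thm:upper} covers these loops without knowledge of $J$.

\subsection{Sampling Rate and Noise}
Suppose that the sampling period is $\tau$, the Jacobian moves at speed at most $\nu$, and the $k$-th derivative of the equilibrium is bounded by $D_k$. The sampled loop satisfies \eqref{eq:drift} with $\varepsilon=\nu\tau$ and $D=D_k\tau^k$. For this sampled class, the transition occurs at a sampling rate
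\[
1/\tau\asymp n\nu,
\]
for every fixed order $k$.

Now assume the hypotheses of part 1 of Theorem~\ref{thm:upper}, and that $\ell\le r_*$. Without noise,
\[
\E\asymp n^{k/(2k+1)}D_k\tau^k.
\]
The open-loop order $\tau^k$ survives, and closing the loop costs a factor $n^{1/3}$ for bounded velocity and $n^{2/5}$ for bounded acceleration. When $N\ge D$,
\[
\E\asymp N+D_k^{1/(2k+1)}\big(n\tau N^2\big)^{k/(2k+1)}.
\]
The second term has the form of the nonparametric regression rate~\cite{stone} for independent noise of variance $nN^2$, although the model here has no randomness.

\section{Conclusions}
For deterministic tracking in a well-conditioned unknown loop, the product $n\varepsilon$ separates two regimes. When it is small, derivative estimation and Broyden updates attain the minimax error \eqref{eq:rate} for affine loops, and for smooth nonlinear loops with small $M\delta$. When it is large, the error is exponential in the dimension, even without noise.

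The threshold is located only up to a constant factor, and the constants in the two exponential bounds differ. We have not optimized the dependence on $\kappa$ or the constant $c_n$, which is exponentially small in our proof. The lower bounds choose the instance after the algorithm is fixed. They do not cover the expected error of randomized algorithms, which remains open.

\appendix
\begin{lemma}\label{lem:interpolation}
There is a constant $\Gamma\ge1$, depending only on $k$, with the following property. Let $L\ge1$ be an integer, and let $x^*_{-kL},\dots,x^*_L$ have $k$-th differences of norm at most $D$. Let $p$ be a polynomial of degree less than $k$. If $\phi_t=x_t^*-p(t)$ satisfies $\norm{\phi_{-iL}}\le\alpha$ for $i=1,\dots,k$, then for $0\le t\le L$,
\begin{align*}
\norm{\phi_t}&\le\Gamma(\alpha+DL^k),\\
\norm{\phi_t-\phi_0}&\le\Gamma(\alpha t/L+DL^k).
\end{align*}
\end{lemma}
\begin{proof}
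Let $\bar p$ be the polynomial of degree less than $k$ through the first $k$ terms of the sequence. Summing the differences $k$ times gives $\norm{x_t^*-\bar p(t)}\le D((k+1)L)^k$ on the whole interval. Thus $\bar p-p$ has norm at most $\alpha+D((k+1)L)^k$ at the $k$ nodes $-iL$. Apply Lagrange's formula in the variable $t/L$. It bounds $\bar p-p$ and its derivative in that variable on $[0,1]$ by a constant times this quantity. Both inequalities follow.
\end{proof}

\begin{lemma}\label{lem:path}
There is an absolute constant $\beta\in(0,1/2]$ with the following property. Suppose that $G$ and $G'$ are each within distance $2\beta$ of $\SO(n)$ and agree on a subspace $S$. Then a $4$-Lipschitz path on $[0,1]$ joins them through matrices that agree with $G$ on $S$, have positive determinant, and have singular values in $[1/2,2]$.
\end{lemma}
\begin{proof}
All implicit constants in this proof are absolute. For small $\beta$, the matrix $H=G^{-1}G'$ has positive determinant and satisfies $\norm{H^\top H-I}=O(\beta)$. It fixes $S$ pointwise, so in the splitting $S\oplus S^\perp$,
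\[
H=\begin{bmatrix}I&H_{12}\\0&H_{22}\end{bmatrix}.
\]
The blocks of $H^\top H$ show that $\norm{H_{12}}=O(\beta)$ and $\norm{H_{22}^\top H_{22}-I}=O(\beta)$. Since $\det H_{22}>0$, its orthogonal polar factor is a rotation of $S^\perp$. Hence $\norm{H-e^\Omega}=O(\beta)$ for a skew-symmetric $\Omega$ that vanishes on $S$ and has norm at most $\pi$. The path
\[
\lambda\mapsto G\big(e^{\lambda\Omega}+\lambda(H-e^\Omega)\big)
\]
joins $G$ to $G'$ and agrees with $G$ on $S$. Its singular values are $1+O(\beta)$, and its speed is at most $\pi+O(\beta)$. For small $\beta$ the stated bounds hold, and the determinant stays positive by continuity.
\end{proof}

\end{document}
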